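# A SHORT PROOF OF GLOBAL CONVERGENCE OF SHIFTED LIMITED-MEMORY METHODS FOR UNIFORMLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A variable metric (VM) method minimizes $f:\mathcal R^N\to\mathcal R$ by steps $x_{k+1}=x_k+t_kd_k$, $k\ge1$. Put $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We usually drop the index $k$ and write $+$ for $k+1$. Directions and stepsizes are required to satisfy

$$d=-Hg,\qquad f_+-f\le\varepsilon_1t\,g^Td,\qquad g_+^Td\ge\varepsilon_2\,g^Td, \tag{1}$$

where $H$ is symmetric positive definite, $t>0$, $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We suppose that no $g_k$ vanishes, since otherwise the method stops.

Vlček and Lukšan [7] study four limited-memory methods with $H=\zeta I+UU^T$, called SSBC, DSBC, VAR1 and VAR2. Their main result, [7, Theorem 3.2], gives $\liminf|g_k|=0$ when $f$ is uniformly convex with bounded Hessian. It requires bounded parameters, a safeguard in VAR1, and a relative shift $\mu$ which in each iteration either obeys an explicit bound or equals a sufficiently small constant $\underline\mu$.

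We prove this theorem by one argument common to all four methods. None of the updates increases the quadratic form of $A=UU^T$ on a certain hyperplane. By Cramer's rule, this controls $\det(KI+A)$, where $K$ is a large constant. If the gradients stayed away from zero, this determinant would tend to zero, although it is at least $K^N$.

Under the same hypotheses, the argument shows that the convergence is R-linear, and that every $\underline\mu<1/2$ is small enough when the Broyden parameter $\eta$ lies in $[0,1]$. It also covers the full-memory result [7, Theorem 2.2]. For completeness, we include a short proof of the variational characterization [7, Theorem 3.1].

The theorems in [7] are stated without proofs. The closest earlier work consists of the reports [5], [6] and the article [8], whose full texts I could not consult. As I recall it, that analysis estimates $\det(\zeta I+A_+)/\det H$ from determinant formulas for the different types of update, and then passes from $\zeta$ to $\zeta_+$ at the cost of a factor depending on $N$. The use of determinants for these methods, bounds of the type (5) for particular updates, and the condition on $\mu$ are due to Vlček and Lukšan. The simplification here is that the hyperplane comparison replaces the determinant formulas, while the fixed $K$ removes the change of shift.

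Determinant arguments for inexact line searches go back to Powell [3]; see also [1], [4]. Inequality (9) is a form of Zoutendijk's classical estimate, and the derivation of a rate by averaging follows [2].

## 2. Shifted variable metric methods

Let $H=\zeta I+A$, where $\zeta>0$ and $A$ is symmetric positive semidefinite ($A\succeq0$). With $B=H^{-1}$, put

$$a=y^THy,\quad \hat a=y^Ty,\quad b=s^Ty,\quad c=s^TBs,$$

$$\bar a=y^TAy,\quad \bar b=y^TABs,\quad \bar c=s^TBABs.$$

By (1), $b>0$. Each iteration has parameters $\varrho>0$ and $\mu\in(0,1)$, and uses

$$\zeta_+=\mu b/\hat a,\qquad \tilde s=s-\zeta_+y,\qquad \tilde b=\tilde s^Ty=(1-\mu)b.$$

The shifted quasi-Newton condition is $A_+y=\varrho\tilde s$. The shifted Broyden class takes $A_+=A(\eta)$, $\eta\ge0$, where

$$A(\eta)=A-\frac{Ayy^TA}{\bar a}+\varrho\frac{\tilde s\tilde s^T}{\tilde b}+\eta\frac{ww^T}{\bar a},\qquad w=\frac{\bar a}{\tilde b}\tilde s-Ay. \tag{2}$$

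Terms with denominator $\bar a$ are left out if $\bar a=0$. The choice $\eta=1$ is the shifted BFGS update.

Fix a constant $\tilde C>0$. We call an update $A_+\succeq0$ *admissible* if there is a vector

$$p=\varrho\tilde s-\vartheta ABs,\qquad |\vartheta|\le\tilde C,\quad \vartheta\bar b\le0, \tag{3}$$

such that

$$y^TA_+y\le\varrho\tilde b,\qquad v^TA_+v\le v^TAv\quad\text{for all } v\perp p. \tag{4}$$

Only VAR1 will need $\vartheta\ne0$.

For $\eta\in[0,1]$, update (2) is admissible with $\vartheta=0$. Indeed, $A(\eta)\succeq0$ by the Schwarz inequality, and $y^TA(\eta)y=\varrho\tilde b$ because $w^Ty=0$. For $v\perp\tilde s$ we have $v^TA(\eta)v=v^TAv-(1-\eta)(v^TAy)^2/\bar a$.

**Lemma 2.1.** *Let $M$, $M_+$ be symmetric positive definite and $p^Ty\ne0$. If $v^TM_+v\le v^TMv$ for all $v\perp p$, then*

$$\frac{\det M_+}{\det M}\le\frac{(y^TM_+y)(p^TM^{-1}p)}{(p^Ty)^2}. \tag{5}$$

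**Proof.** We may assume $|p|=1$ and take $p$ as the first vector of an orthonormal basis. By Cramer's rule, $(p^TM^{-1}p)\det M$ is the determinant of the block of $M$ corresponding to $p^\perp$, and likewise for $M_+$. The determinant is monotone on positive definite matrices, so

$$(p^TM_+^{-1}p)\det M_+\le(p^TM^{-1}p)\det M.$$

Now use the Schwarz inequality $(p^Ty)^2\le(p^TM_+^{-1}p)(y^TM_+y)$. ∎

### 2.1. Global convergence

**Assumption 2.1.** *The function $f$ has a Hessian $G(x)$ with $\underline GI\preceq G(x)\preceq\overline GI$ for all $x$, where $0<\underline G\le\overline G<\infty$.*

**Assumption 2.2.** *There are constants $\underline\varrho,\overline\varrho,\underline\mu,\overline\mu$ and $\mu_0\in(0,1)$ such that every iteration satisfies $0<\underline\varrho\le\varrho\le\overline\varrho$, $\,0<\underline\mu\le\mu\le\overline\mu<1$, and*

$$\mu^2\le\zeta\hat a/a\qquad\text{or}\qquad\mu\le\mu_0.$$

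The hypothesis of [7] is the case $\mu_0=\underline\mu$. Since $y$ is the product of the mean Hessian along the step with $s$, these assumptions give

$$\underline G\le\hat a/b\le\overline G,\qquad \underline\zeta:=\min(\zeta_1,\underline\mu/\overline G)\le\zeta_k\le\overline\zeta:=\max(\zeta_1,1/\underline G). \tag{6}$$

We write $\tau=\sqrt{c/b}$.

**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold and let $\sigma>\mu_0/(1-\mu_0)$. There are constants $K,C>0$ such that, in every iteration, every admissible $A_+$ satisfies*

$$\sqrt{\frac{\det(KI+A_+)}{\det(KI+A)}}\le\sigma+C\tau. \tag{7}$$

**Proof.** Choose $K\ge\overline\zeta$ so large that $\kappa=\sqrt{1+\overline\varrho/(K\underline G)}$ satisfies $\kappa\mu_0/(1-\mu_0)\le\sigma$. Put $M=KI+A$ and $M_+=KI+A_+$. From (3), (4) and (6),

$$p^Ty\ge\varrho(1-\mu)b,\qquad y^TM_+y\le K\hat a+\varrho\tilde b\le\kappa^2K\hat a.$$

Let $\|v\|=\sqrt{v^TM^{-1}v}$. Since $M\succeq KI$, we have $\|y\|\le\sqrt{\hat a/K}$. Since $M\succeq H$, we have $\|s\|\le\sqrt c$ and $\|ABs\|\le\sqrt c$. The last bound uses that $A$ and $B$ commute and $0\preceq AB\preceq I$. The triangle inequality for $p=\varrho s-\varrho\zeta_+y-\vartheta ABs$ now gives

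$$\sqrt{K\hat a}\,\|p\|\le\varrho\mu b+(\varrho+\tilde C)\sqrt{K\hat ac}\le\varrho b\,(\mu+C_1\tau),$$

where $C_1=(1+\tilde C/\underline\varrho)\sqrt{K\overline G}$. By Lemma 2.1,

$$\sqrt{\frac{\det M_+}{\det M}}\le\kappa\,\frac{\mu+C_1\tau}{1-\mu}. \tag{8}$$

Put $C=2\kappa C_1/(1-\overline\mu)$. If $\mu\le\mu_0$, then (8) implies (7). Otherwise, the Schwarz inequality $b^2\le ac$ gives $\mu^2\le\zeta\hat a/a\le K\hat ac/b^2\le C_1^2\tau^2$, and (8) again implies (7). ∎

**Theorem 2.1.** *Suppose that (1) and Assumptions 2.1 and 2.2 hold, that $\mu_0<1/2$, and that all updates are admissible. Then $\liminf_{k\to\infty}|g_k|=0$.*

**Proof.** Since $\mu_0<1/2$, we have (7) with some $\sigma<1$. By (1), $b\ge(1-\varepsilon_2)|g^Ts|$ and $(g^Ts)^2=c\,g^THg\ge c\,\underline\zeta|g|^2$. With $\gamma=\varepsilon_1(1-\varepsilon_2)\underline\zeta$, it follows that

$$f-f_+\ge\varepsilon_1|g^Ts|\ge\varepsilon_1(1-\varepsilon_2)\frac{(g^Ts)^2}{b}\ge\gamma\,\tau^2|g|^2. \tag{9}$$

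As $f$ is bounded below, $\tau_k|g_k|\to0$. If $\liminf|g_k|>0$, then $\tau_k\to0$, and (7) forces $\det(KI+A_k)\to0$. This contradicts $\det(KI+A_k)\ge K^N$. ∎

The same two inequalities also give a rate.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, $x_k$ converges R-linearly to the minimizer $x^\star$.*

**Proof.** By (7) and the inequality between the arithmetic and geometric means,

$$\sigma+\frac Ck\sum_{j=1}^k\tau_j\ge\left(\frac{K^N}{\det(KI+A_1)}\right)^{1/(2k)}.$$

The right side tends to $1$. For large $k$, the mean of $\tau_1,\dots,\tau_k$ is therefore at least $\beta=(1-\sigma)/(2C)$, so $\sum_{j\le k}\tau_j^2\ge\beta^2k$. Let $f^\star=f(x^\star)$. Since $|g|^2\ge2\underline G(f-f^\star)$, inequality (9) gives $f_+-f^\star\le e^{-2\underline G\gamma\tau^2}(f-f^\star)$. Hence, for large $k$,

$$\tfrac12\underline G\,|x_{k+1}-x^\star|^2\le f_{k+1}-f^\star\le e^{-2\underline G\gamma\beta^2k}(f_1-f^\star).\qquad∎$$

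## 3. Limited-memory methods

Now $A=UU^T$ with an $N\times m$ matrix $U$, which is built up by initial shifted BFGS iterations. The methods update $U$, so $A_+\succeq0$ holds automatically. We recall their definitions from [7] and check (4).

### 3.1. Methods SSBC and DSBC

These updates have the form $U_+=(I+p_1y^T+p_2s^TB)U$, with $p_1,p_2\in\mathcal R^N$ such that $A_+y=\varrho\tilde s$. Put $\bar\delta=\bar a\bar c-\bar b^2\ge0$ and $v_2=\bar aABs-\bar bAy$. For $\bar\delta>0$, a method is specified by a vector $q_2\perp y$ through

$$A_+=A(0)+\frac{q_2q_2^T-v_2v_2^T}{\bar a\bar\delta}.$$

We show that both methods satisfy

$$A_+\preceq A(\eta). \tag{10}$$

For $\eta\in[0,1]$, they then inherit admissibility from (2).

**SSBC.** Here $q_2=\sqrt{\bar\delta}\,w$. Thus $A_+=A(1)-v_2v_2^T/(\bar a\bar\delta)$, which gives (10) with $\eta=1$.

**DSBC.** Here $q_2$ is chosen so that the next direction is that of the shifted Broyden update. Since $g_+=y-Bs/t$, this means $A_+Bs=A(\eta)Bs$. We have

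$$A(\eta)-A_+=\frac{E-q_2q_2^T}{\bar a\bar\delta},\qquad E=v_2v_2^T+\eta\bar\delta\,ww^T\succeq0,$$

so the requirement reads $(q_2^TBs)\,q_2=EBs$. It implies $(q_2^TBs)^2=s^TBEBs\ge(v_2^TBs)^2=\bar\delta^2>0$. By the Schwarz inequality, $(v^Tq_2)^2=(v^TEBs)^2/(s^TBEBs)\le v^TEv$ for every $v$, which is (10).

**The case $\bar\delta=0$.** Here every update of the stated form is admissible with $\vartheta=0$. The vectors $U^Ty$ and $U^TBs$ are multiples of one unit vector $e$, so $U_+$ and $U$ agree on $e^\perp$. Hence $A_+=U(I-ee^T)U^T+hh^T$ with $h=U_+e$. From $\varrho\tilde s=A_+y=(h^Ty)h$ we see that $h$ is parallel to $\tilde s$, and (4) follows.

### 3.2. Variationally-derived methods

The next statement is [7, Theorem 3.1]. It explains where VAR1 and VAR2 come from, but the convergence proof uses only their formulas.

**Theorem 3.1.** *Let $T$ be symmetric positive definite, let $z\in\mathcal R^m$ satisfy $z^Tz=\varrho\tilde b$, and put $r=\varrho\tilde s-Uz$. Subject to $U_+^Ty=z$ and $U_+z=\varrho\tilde s$, the function $\varphi(U_+)=y^TTy\,\|T^{-1/2}(U_+-U)\|_F^2$ has the unique minimizer*

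$$U_+=U+\frac{rz^T}{z^Tz}-\frac{Tyy^TU}{y^TTy}\left(I-\frac{zz^T}{z^Tz}\right). \tag{11}$$

*If $Ty=r$, then the minimum value is the least possible over all symmetric positive definite $T$, and*

$$U_+=U-\frac{r\,(U^Ty-z)^T}{r^Ty}. \tag{12}$$

**Proof.** Take an orthonormal basis $e_1=z/|z|,e_2,\dots,e_m$ and put $h_j=(U_+-U)e_j$. The constraints say that $h_1=r/|z|$ and $y^Th_j=-y^TUe_j$ for $j\ge2$. The remaining equation $y^TU_+e_1=|z|$ then follows from $z^Tz=\varrho\tilde b$. Moreover,

$$\varphi(U_+)=\sum_{j=1}^m(y^TTy)(h_j^TT^{-1}h_j).$$

By the Schwarz inequality, the $j$th term is at least $(y^Th_j)^2$, which is fixed by the constraints and independent of $T$. Equality holds exactly when $h_j$ is a multiple of $Ty$. This determines the optimal $h_2,\dots,h_m$ and gives (11). If $Ty=r$, the first term also attains its lower bound, and substituting $z^Tz=r^Ty+y^TUz$ in (11) gives (12). ∎

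**VAR1.** This is formula (12) with $z=\vartheta U^TBs$. As in [7, Theorem 3.2], we use the safeguarded value

$$\vartheta=-\operatorname{sgn}\bar b\;\min\left[\tilde C,\sqrt{\varrho\tilde b/\bar c}\,\right], \tag{13}$$

reading the root as $+\infty$ if $\bar c=0$. Then $r$ is a vector $p$ of the form (3). Formula (12) gives $U_+^Tv=U^Tv$ for $v\perp p$. It also gives $U_+^Ty=z$, so $y^TA_+y=\vartheta^2\bar c\le\varrho\tilde b$. Thus the update is admissible.

**VAR2.** This is formula (11) with $Ty=\tilde s$ and $z^Tz=\varrho\tilde b$. In [7], $z$ is a multiple of $U^TBs$, but its direction does not matter here. We have $U_+^Ty=z$, and for $v\perp\tilde s$ the vector $U_+^Tv=(I-zz^T/z^Tz)U^Tv$ is an orthogonal projection of $U^Tv$. Thus the update is admissible with $p=\varrho\tilde s$.

### 3.3. Global convergence

No range of $\eta$ is specified for DSBC in [7], so we allow any bounded nonnegative values.

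**Theorem 3.2.** *Suppose that (1) and Assumptions 2.1 and 2.2 hold. Let each iteration use one of the updates (2), SSBC, DSBC, VAR1 with (13), or VAR2. Suppose that $0\le\eta\le\overline\eta$ in (2) and DSBC, where $\overline\eta\ge1$, and that*

$$\mu_0<\frac1{1+\sqrt{\overline\eta}}\qquad(\text{that is, }\mu_0<1/2\text{ when }\overline\eta=1).$$

*Then $g_k\to0$, and $x_k$ converges R-linearly to the minimizer.*

**Proof.** If $\overline\eta=1$, all the updates are admissible, so Theorem 2.1 and Corollary 2.1 apply.

In general, apply Lemma 2.2 with $\mu_0/(1-\mu_0)<\sigma<1/\sqrt{\overline\eta}$. The function $\eta\mapsto\det(KI+A(\eta))$ is positive at $0$, and it is affine because $\eta$ multiplies a matrix of rank at most one. For a step with $\eta>1$ that is not admissible, (10) therefore gives

$$\det(KI+A_+)\le\det(KI+A(\eta))\le\eta\det(KI+A(1)).$$

Since $A(1)$ is admissible, (7) holds in every iteration with $\sqrt{\overline\eta}\,\sigma<1$ and $\sqrt{\overline\eta}\,C$ in place of $\sigma$ and $C$. The proofs of Theorem 2.1 and Corollary 2.1 use admissibility only through (7), so they apply unchanged. ∎

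Taking $\mu_0=\underline\mu$ gives Theorems 2.2 and 3.2 of [7], with a threshold independent of $N$, $m$ and $f$. For $\eta\in[0,1]$, every constant shift $\mu\in(0,1/2)$ is covered. This agrees with the experiments in [7, Table 1], where the shifted BFGS method deteriorates sharply near $\mu=1/2$. We do not prove that the value $1/2$ is optimal.
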